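\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{On information gain and Kullback-Leibler divergence: a short proof of a theorem of Lopes and Mengue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\pi$ be a probability on a product $X\times Y$ of measurable spaces, with $y$-marginal $Q$, and let $\hat\nu$ be a probability kernel. Lopes and Mengue proved that the information gain of $\pi$ relative to $\hat\nu$, a supremum over normalized functions, equals $D_{KL}(\pi\,|\,\hat\nu\,dQ)$. We give a short proof in the same generality. One explicit family of bounded functions approaches the supremum, whether or not $\pi\ll\hat\nu\,dQ$. For separable metric spaces and a constant kernel, the same family shows that Lipschitz functions suffice, with no use of convex duality. As a complement, we give a short derivation of their entropy production formula for Lipschitz potentials over a compact metric alphabet.
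\end{abstract}

\section{Introduction}

The purpose of this note is to simplify the proof of the main theorem of Lopes and Mengue \cite{LM}, which identifies an entropy coming from Thermodynamic Formalism with a divergence coming from Information Theory. We first recall the two objects.

For probabilities $\pi$ and $m$ on the same measurable space, the \textbf{Kullback-Leibler divergence} \cite{KL} is
\[
D_{KL}(\pi\,|\,m)=\int\log\frac{d\pi}{dm}\,d\pi\quad\text{if }\pi\ll m,
\qquad D_{KL}(\pi\,|\,m)=+\infty\quad\text{otherwise.}
\]

\begin{definition}
Let $X$ and $Y$ be measurable spaces. A \textbf{probability kernel} is a family $\hat\nu=\{\hat\nu^y\,|\,y\in Y\}$ of probabilities on $X$ such that $y\mapsto\hat\nu^y(B)$ is measurable for each measurable $B\subset X$. A measurable $c:X\times Y\to\mathbb R$ is \textbf{$\hat\nu$-normalized} if $\int e^{c(x,y)}\,\hat\nu^y(dx)=1$ for every $y\in Y$.
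\end{definition}

One may equally regard $\hat\nu^y$ as a probability on $X\times\{y\}$, as in \cite{LM}. If $Q$ is a probability on $Y$, then $\hat\nu\,dQ$ denotes the probability $\hat\nu^y(dx)\,dQ(y)$ on $X\times Y$. We write $\nu$ for the constant kernel $\hat\nu^y=\nu$.

\begin{definition}[\cite{LM}, following \cite{LMMS,Haar}]\label{defH}
The \textbf{entropy} of a probability $\pi$ on $X\times Y$ relative to $\hat\nu$ is
\[
H^{\hat\nu}(\pi)=-\sup\Big\{\int c\,d\pi\ \Big|\ c\text{ is $\hat\nu$-normalized},\ c\in\mathcal F(\pi)\Big\},
\]
where $c\in\mathcal F(\pi)$ means that $\int c\,d\pi$ exists in $[-\infty,+\infty]$. The \textbf{information gain} is $IG(\pi,\hat\nu)=-H^{\hat\nu}(\pi)$. When $Y$ is a single point, $\pi$ and $\hat\nu$ are probabilities $P$ and $\nu$ on $X$, and the entropy is denoted by $S^\nu(P)$.
\end{definition}

Theorem 10 of \cite{LM} states that, if $Q$ is the $y$-marginal of $\pi$, then
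\begin{equation}\label{main}
IG(\pi,\hat\nu)=D_{KL}(\pi\,|\,m),\qquad m=\hat\nu\,dQ.
\end{equation}
Formally, the supremum is attained at $c=\log(d\pi/dm)$. The work comes from three defects of this choice: the density may not exist, it may vanish, and it is normalized only for almost every $y$. In \cite{LM} these are treated one at a time, in Lemmas 13--18.

The shortest other route that we know starts from the Donsker-Varadhan formula \cite{DV},
\[
D_{KL}(\pi\,|\,m)=\sup_{f\text{ bounded}}\Big\{\int f\,d\pi-\log\int e^f\,dm\Big\}.
\]
It then normalizes $f$ on each line $X\times\{y\}$ and applies Jensen's inequality, as Poole et al.\ do for mutual information in \cite[section 2.2]{Poole}. This moves the work into that formula (see \cite[Lemma 1.4.3]{DE} or \cite[section 4.3]{PW}). Its usual direct proof needs two constructions: multiples of an indicator when $\pi\not\ll m$, and truncations of $\log(d\pi/dm)$, with a passage to the limit in both integrals, when $\pi\ll m$.

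We use one construction and no intermediate formula. If $p$ and $q$ are the densities of $\pi$ and $m$ with respect to $\pi+m$, we normalize
\[
J_\varepsilon=\frac{p+\varepsilon}{q+\varepsilon}.
\]
This function always exists and its logarithm is bounded, so it can be normalized for every $y$. The two estimates that we need are obtained by erasing one $\varepsilon$ or the other:
\begin{equation}\label{erase}
J_\varepsilon\ge\frac{p}{q+\varepsilon}\qquad\text{and}\qquad qJ_\varepsilon\le p+\varepsilon.
\end{equation}
A single monotone limit then finishes the proof. There is no truncation, no correction on null sets of $Y$, and no separate test function for the singular case.

The ingredients are classical, and our contribution is the use of $J_\varepsilon$ and \eqref{erase} to merge the cases. Taking densities with respect to a sum of measures is a standard device, familiar from von Neumann's proof of the Radon-Nikodym theorem. The functional $\Phi$ below is that of Nguyen, Wainwright and Jordan \cite{NWJ}, and its comparison \eqref{norm} with a normalized function appears in \cite[section 2.2]{Poole}. Adding a constant to a density in order to remove its zeros is done in \cite[Lemma 13]{LM} and, on finite sets, in \cite[Theorem 11]{WG}. The proof does not assume any result of these papers.

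Section \ref{seckernel} contains the whole proof of \eqref{main}. In section \ref{secmetric} we obtain the other two theorems of \cite{LM}, numbered 25 and 32, which concern Lipschitz functions and constant kernels on compact metric spaces. The Hahn-Banach argument used there is replaced by an approximation of $p$. For finite alphabets, similar approximations are used by Lopes and Oliveira \cite[Lemmas 14 and 16]{LO}. Section \ref{secep} is an independent complement on entropy production.

\section{Information gain for measurable spaces}\label{seckernel}

\begin{theorem}[{\cite[Theorem 10]{LM}}]\label{theoKL}
Let $X$ and $Y$ be measurable spaces, $\hat\nu$ a probability kernel and $\pi$ a probability on $X\times Y$ with $y$-marginal $Q$. Then
\[
H^{\hat\nu}(\pi)=-D_{KL}(\pi\,|\,\hat\nu\,dQ),
\]
and the supremum in Definition \ref{defH} may be restricted to bounded functions. In particular, for any probabilities $P$ and $\nu$ on $X$,
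\[
S^\nu(P)=-D_{KL}(P\,|\,\nu)\qquad\text{and}\qquad H^\nu(\pi)=-D_{KL}(\pi\,|\,\nu\times Q).
\]
\end{theorem}

We adopt the conventions $0\log(0/b)=0$ for $b\ge0$ and $a\log(a/0)=+\infty$ for $a>0$. Then, for $a,b\ge0$ and $t\in\mathbb R$,
\begin{equation}\label{scalar}
at\le a\log\frac ab+be^t-a.
\end{equation}
This is $\log s\le s-1$ at $s=be^t/a$ if $ab>0$, and it is immediate if $ab=0$. For $t=0$ it reads $a\log(a/b)\ge a-b$.

\begin{proof}[Proof of Theorem \ref{theoKL}]
Put $m=\hat\nu\,dQ$ and $\rho=\pi+m$. Choose $p=d\pi/d\rho$ with values in $[0,1]$, and let $q=1-p=dm/d\rho$. The definition of the divergence takes the usual form
\[
D:=D_{KL}(\pi\,|\,m)=\int p\log\frac pq\,d\rho,
\]
with an integrand which is at least $-1$. (The set $\{q=0\}$ is $m$-null. If $\pi$ charges it, both sides are $+\infty$; if not, $p/q=d\pi/dm$.)

\medskip\noindent\emph{Upper bound.} Let $c\in\mathcal F(\pi)$ be $\hat\nu$-normalized. Then $\int qe^c\,d\rho=\int e^c\,dm=1=\int p\,d\rho$. Integrating \eqref{scalar} with $(a,b,t)=(p,q,c)$ against $\rho$ gives $\int c\,d\pi\le D$.

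\medskip\noindent\emph{Lower bound.} For a measurable $J>0$ with $\log J$ bounded, set
\[
Z(y)=\int J(x,y)\,\hat\nu^y(dx),\qquad c_J(x,y)=\log J(x,y)-\log Z(y).
\]
The function $c_J$ is bounded and $\hat\nu$-normalized. Since $\log Z\le Z-1$ and $\int Z\,d\pi=\int Z\,dQ=\int J\,dm$, we have
\begin{equation}\label{norm}
\int c_J\,d\pi\ \ge\ \Phi(J):=\int\log J\,d\pi+1-\int J\,dm.
\end{equation}
Take $J_\varepsilon=(p+\varepsilon)/(q+\varepsilon)$, with $0<\varepsilon\le1$. From $qJ_\varepsilon\le p+\varepsilon$ we get $\int J_\varepsilon\,dm\le1+2\varepsilon$. Together with $J_\varepsilon\ge p/(q+\varepsilon)$, this gives
\begin{equation}\label{lower}
\Phi(J_\varepsilon)\ \ge\ \int p\log\frac{p}{q+\varepsilon}\,d\rho-2\varepsilon.
\end{equation}
The integrand is at least $p-q-\varepsilon\ge-2$, and it increases to $p\log(p/q)$ as $\varepsilon\downarrow0$. By monotone convergence, the right-hand side tends to $D$, finite or not. Hence $H^{\hat\nu}(\pi)=-D$.

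\medskip
The last two formulas are the cases where $Y$ is a point and where the kernel is constant.
\end{proof}

The next example shows that the supremum need not be attained, and what $J_\varepsilon$ does when there is no density.

\begin{example}
Let $X=Y$ and let $\pi$ be the image of $\nu$ under $x\mapsto(x,x)$.

If $\nu$ is uniform on $\{1,\dots,d\}$, $d\ge2$, then $D=\log d$. Every normalized $c$ satisfies $c(y,y)<\log d$, so that $\int c\,d\pi<D$.

If $\nu$ is Lebesgue measure on $[0,1]$, then $\pi$ is singular with respect to $\nu\times\nu$, and we may take $p=1_\Delta$, where $\Delta$ is the diagonal. Here $c_{J_\varepsilon}=2\log(1+1/\varepsilon)\,1_\Delta$. Thus the general construction produces by itself the test functions of \cite[Lemma 18]{LM}.
\end{example}

\section{Entropy and Lipschitz functions on metric spaces}\label{secmetric}

Now let $X$ and $Y$ be separable metric spaces with their Borel $\sigma$-algebras. We give $X\times Y$ the sum of the two metrics. By separability, its Borel $\sigma$-algebra is the product $\sigma$-algebra. For compact spaces the next result is \cite[Theorem 25]{LM}.

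\begin{theorem}\label{theolip}
Let $X$ and $Y$ be separable metric spaces, $\nu$ a Borel probability on $X$ and $\pi$ a Borel probability on $X\times Y$. Then
\[
H^\nu(\pi)=-\sup\Big\{\int c\,d\pi\ \Big|\ c\text{ is bounded, Lipschitz and $\nu$-normalized}\Big\}.
\]
\end{theorem}

\begin{proof}
Keep the previous notation and call this supremum $L$. By Theorem \ref{theoKL}, it is enough to show that $L\ge D$.

Bounded Lipschitz functions are dense in $L^1(\rho)$. Indeed, for a finite Borel measure on a metric space, each Borel set is approximated in measure by its closed subsets \cite[Theorem 1.1]{Bil}, and $\max\{0,1-n\,d(\cdot,F)\}\downarrow1_F$ for each nonempty closed $F$. Passing to a subsequence and cutting off at $0$ and $1$, we obtain Lipschitz functions $p_n:X\times Y\to[0,1]$ with $p_n\to p$, $\rho$-a.e.

Fix $\varepsilon$ and let $J_{\varepsilon,n}=(p_n+\varepsilon)/(1-p_n+\varepsilon)$. This function is Lipschitz, with values in $[\frac{\varepsilon}{1+\varepsilon},\frac{1+\varepsilon}{\varepsilon}]$, and so is its average $y\mapsto\int J_{\varepsilon,n}(x,y)\,d\nu(x)$. Therefore $c_{J_{\varepsilon,n}}$ is bounded, Lipschitz and $\nu$-normalized. By \eqref{norm} and bounded convergence,
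\[
L\ge\lim_{n\to\infty}\Phi(J_{\varepsilon,n})=\Phi(J_\varepsilon).
\]
Letting $\varepsilon\downarrow0$ in \eqref{lower}, we get $L\ge D$.
\end{proof}

We apply this to the thermodynamic formalism over a compact alphabet (the TFCA model of \cite{LM}). Let $M$ be a compact metric space and $\nu$ an {\it a priori} probability on $M$, that is, a Borel probability with full support. Let $\sigma$ be the shift on $\Omega=M^{\mathbb N}$, which has the metric $\sum_i2^{-i}d(x_i,x_i')$. A function $c$ on $\Omega$ is $\nu$-normalized if $\int e^{c(a,x_1,x_2,\dots)}\,d\nu(a)=1$ for all $x\in\Omega$. The \textbf{relative entropy} of a $\sigma$-invariant probability $\eta$, introduced in \cite{LMMS}, is
\begin{equation}\label{hnu}
h^\nu(\eta)=-\sup\Big\{\int c\,d\eta\ \Big|\ c\text{ is Lipschitz and $\nu$-normalized}\Big\}.
\end{equation}

\begin{corollary}[{\cite[Theorem 32]{LM}}]
Identify $\Omega$ with $M\times\Omega$ by $x\mapsto(x_1,\sigma x)$. For every $\sigma$-invariant probability $\eta$,
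\[
h^\nu(\eta)=H^\nu(\eta)=-D_{KL}(\eta\,|\,\nu\times\eta).
\]
\end{corollary}

\begin{proof}
The identification is bi-Lipschitz, and the $y$-marginal of $\eta$ is $\sigma_*\eta=\eta$. Apply Theorems \ref{theolip} and \ref{theoKL}.
\end{proof}

\section{Time reversal and entropy production in the TFCA model}\label{secep}

We keep $M$, $\nu$ and $\Omega$ as above. In \cite[section 6]{LM} the entropy production is computed by relating the eigenfunctions and eigenmeasures of two Ruelle operators. Here we check directly from \eqref{hnu} that time reversal preserves entropy, and read the formula from the variational principle. The invariance also follows from the identification of $h^\nu$ with the specific entropy in \cite{ACR}. For related transfers of equilibrium probabilities on finite alphabets, see \cite[section 8]{HL}.

Let $\hat\sigma$ be the left shift on two-sided sequences $(\dots,y_2,y_1|x_1,x_2,\dots)$. A $\sigma$-invariant probability $\eta$ has a unique $\hat\sigma$-invariant extension $\hat\eta$. The \textbf{time reversal} $\eta^*$ is the law of $(y_1,y_2,\dots)$ under $\hat\eta$, denoted by $\theta_*\eta^-$ in \cite{LM}. It is $\sigma$-invariant, and $(x_N,\dots,x_1)$ under $\eta^*$ has the law of $(x_1,\dots,x_N)$ under $\eta$. In particular, $\eta^{**}=\eta$.

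\begin{lemma}\label{reversal}
For every $\sigma$-invariant probability $\eta$ we have $h^\nu(\eta^*)=h^\nu(\eta)$.
\end{lemma}

\begin{proof}
By symmetry, it suffices to prove $\int c\,d\eta\le-h^\nu(\eta^*)$ for each Lipschitz normalized $c$. Freezing the coordinates after the $k$-th at a fixed symbol preserves both properties and approximates $c$ uniformly. So we may assume that $c$ depends on the first $k$ coordinates only. For $N=n+k$, let
\[
G(x_1,\dots,x_N)=\exp\sum_{j=0}^{n-1}c(x_{N-j},x_{N-j-1},\dots,x_{N-j-k+1}),
\]
and let $G_j=\int G\,d\nu(x_1)\cdots d\nu(x_j)$, with $G_0=G$. Integrating in the order $x_N,x_{N-1},\dots$ shows that $G_N=1$. For $0\le j<N$ we can write $\log(G_j/G_{j+1})=c_j\circ\sigma^j$, where $c_j$ is Lipschitz and normalized. Hence
\[
n\int c\,d\eta=\int\log G\,d\eta^*=\sum_{j=0}^{N-1}\int c_j\,d\eta^*\le-N\,h^\nu(\eta^*).
\]
Divide by $n$ and let $n\to\infty$.
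\end{proof}

For a Lipschitz $B:\Omega\to\mathbb R$, put $F^\nu_B(\eta)=\int B\,d\eta+h^\nu(\eta)$. An invariant probability $\mu$ which maximizes $F^\nu_B$ is a \textbf{$\nu$-equilibrium probability} for $B$. The maximum is finite, because $h^\nu\le0=h^\nu(\nu^{\mathbb N})$. The \textbf{specific information gain} and the \textbf{entropy production} of \cite{LM} are
\begin{equation}\label{defep}
h(\eta,\mu)=F^\nu_B(\mu)-F^\nu_B(\eta)\qquad\text{and}\qquad e_p(\mu)=h(\mu,\mu^*)
\end{equation}
(see Remark \ref{apriori} for the choice of $\nu$).

A Lipschitz function $W$ of two-sided sequences is an \textbf{involution kernel} \cite{BLT,LMMS} for a Lipschitz $A=A(x)$ if
\begin{equation}\label{dual}
A^-:=A\circ\hat\sigma^{-1}+W\circ\hat\sigma^{-1}-W
\end{equation}
depends only on $(y_1,y_2,\dots)$. We then regard $A^-$ as a function on $\Omega$.

\begin{proposition}[{\cite[Proposition 50 and Corollary 52]{LM}}]
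Let $\mu$ be the $\nu$-equilibrium probability for a Lipschitz function $A$, and let $A^-$ be given by an involution kernel for $A$. Then $\mu^*$ is a $\nu$-equilibrium probability for $A^-$, and
\[
e_p(\mu)=\int(A-A^-)\,d\mu.
\]
In particular, $e_p(\mu)=0$ if $A=A^-$.
\end{proposition}

\begin{proof}
For invariant $\eta$, integrating \eqref{dual} against $\hat\eta$ gives $\int A^-d\eta^*=\int A\,d\eta$. By Lemma \ref{reversal}, $F^\nu_{A^-}(\eta^*)=F^\nu_A(\eta)$. Therefore $\mu^*$ maximizes $F^\nu_{A^-}$, and
\[
e_p(\mu)=F^\nu_{A^-}(\mu^*)-F^\nu_{A^-}(\mu)=F^\nu_A(\mu)-F^\nu_{A^-}(\mu)=\int(A-A^-)\,d\mu.\qedhere
\]
\end{proof}

\begin{remark}\label{apriori}
In \cite{LM}, $h(\mu,\mu^*)$ is defined by using in \eqref{defep}, in place of $\nu$, the first marginal $P$ of $\mu^*$, which is also that of $\mu$. The value is the same. By \cite{LMMS,ACR}, a Lipschitz potential has a unique $\nu$-equilibrium probability $\mu$, and $\mu=e^{\bar A}(\nu\times\mu)$ for some Lipschitz normalized $\bar A$. So $P=\varphi\,\nu$, where $\varphi(a)=\int e^{\bar A(a,x)}d\mu(x)$ is positive and Lipschitz. Then $c$ is $\nu$-normalized exactly when $c-\log\varphi(x_1)$ is $P$-normalized. Hence $F^P_{B-\log\varphi(x_1)}=F^\nu_B$ for every Lipschitz $B$.
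\end{remark}

\end{document}
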